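# THE EXACT SUP-NORM PRICE OF SEMI-VARYING COEFFICIENT MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sup-norm oracle property of Hu and Xia (2012) concerns a fixed coefficient function. We determine how far oracle efficiency can be made uniform, for a fixed number of covariates, Gaussian errors and known Hölder balls of any order $s>0$. The benchmark is the minimax error of an oracle that knows the constant coefficients. The smallest factor by which an estimator of one coefficient must exceed this benchmark is an explicit function of one multiple correlation, provided the Hölder radii of the other coefficients are not too small. The factor is one up to a critical correlation. Beyond that point no estimator is uniformly oracle efficient, and the factor increases to $2^{1/(2s+1)}$. The bound is attained by a procedure that also identifies the constant coefficients consistently.

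*Key words and phrases:* Adaptation, exact constant, minimax lower bound, optimal recovery, oracle property, semi-varying coefficient model.

## 1. Introduction

The varying coefficient model (Hastie and Tibshirani (1993)) lets regression effects change with an index. One observes independent copies of $(X,Y,Z)$, with $X\in\mathbb R^d$, $Z\in[0,1]$ and

$$Y=X^\top\beta(Z)+e. \tag{1.1}$$

The model is semi-varying when some components of $\beta$ are constant (Zhang, Lee, and Song (2002); Xia, Zhang, and Tong (2004)). If the covariates are correlated, knowing which components are constant reduces the error with which the others can be estimated.

Hu and Xia (2012) learn this structure by penalizing successive differences of a kernel fit. Their results state that the constants are identified consistently, and that the remaining curves are asymptotically equivalent, in sup-norm, to those of an oracle. Later work covers many more covariates (Cheng et al. (2014); Li, Ke, and Zhang (2015)). These guarantees either fix $\beta$ or keep the varying coefficients away from the constants. In parametric models such a restriction is essential, since consistent selection makes the worst-case normalized risk diverge (Yang (2005); Leeb and Pötscher (2008)).

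In this paper we remove the restriction and ask how close any estimator can come to the oracle's minimax sup-norm error under all structures at once. We take $d$ fixed, $e$ Gaussian, and the coefficients in known Hölder balls of order $s$. Put $q=2s/(2s+1)$ and

$$\kappa_s(R)=\max\Big\{1,\ \frac{2^{1-q}}{R^q\{1+(1-R^2)^{q/2}\}}\Big\}\quad (R^2\ge 1/2),\qquad \kappa_s(R)=1\quad(R^2<1/2). \tag{1.2}$$

For the $j$th coefficient the best possible ratio is $\kappa_s(R)$. Here $R$ is the largest value, over $z$, of the uncentred multiple correlation of $X_j$ with the other covariates given $Z=z$. The lower bound needs the radii of the other balls to be not too small; see (C3) in the Appendix. The ratio exceeds one exactly when $R$ exceeds a critical value $R_s$. Although $2^{d-1}$ structures are involved, most of them non-nested, no other feature of the design enters.

The result differs from the closest earlier work in three respects. First, exact sup-norm constants are known for a single curve (Korostelev (1993); Donoho (1994); Gaïffas (2007)), for adaptation to its smoothness (Lepski (1992); Tsybakov (1998); Bertin (2005)), and for testing (Lepski and Tsybakov (2000); Brutsche and Riepl (2026)). Here the smoothness is known, and the loss comes from the unknown status of the *other* curves. Second, in structural problems such as that of Hoffmann and Lepski (2002), the structure changes the rate. Here it changes only the constant, so a rate result cannot settle the question. Third, Bickel (1984) and Armstrong, Kline, and Sun (2024) study a parametric analogue, whose price also depends on a correlation and is computed numerically. Our price has a closed form and is exactly one on an interval. We know of no earlier lower bound showing that uniform oracle efficiency can fail for every estimator in (1.1).

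Section 2 sets up the benchmark and the procedure, and Section 3 states the results. Section 4 gives numerical values, Section 5 two extensions, and Section 6 concludes. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. The oracle benchmark

Let $r=\lceil s\rceil-1$. The ball $\Sigma(s,L)$ consists of the functions $\alpha$ with $|\alpha^{(r)}(z)-\alpha^{(r)}(z')|\le L|z-z'|^{s-r}$. Let $F=\{1,\dots,d\}$. For $S\subseteq F$, let $\mathcal B_S$ be the set of $\beta$ such that $\beta_k\in\Sigma(s,L_k)$ for all $k$ and $\beta_k$ is constant for $k\notin S$. Write $S(\beta)$ for the set of non-constant components of $\beta$.

We use the following facts from optimal recovery (Donoho (1994); Leonov (1997, 1999)), which are collected in Gaïffas (2007). The maximizer $\varphi$ of $\alpha(0)$ over $\alpha\in\Sigma(s,1)$ on $\mathbb R$ with $\|\alpha\|_2\le1$ is even and compactly supported, and $\|\varphi\|_2=1$. The kernel $K=\varphi/\int\varphi$, with $K_h=h^{-1}K(\cdot/h)$, satisfies

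$$|K_h*\alpha(z)-\alpha(z)|\le BLh^s\quad\text{for }\alpha\in\Sigma(s,L),\qquad B=\varphi(0)-\|K\|_2 . \tag{2.1}$$

Let $f$ be the density of $Z$, and put $\Gamma(z)=f(z)E(XX^\top|Z=z)$. At the point $z$ we give $\mathbb R^d$ the inner product $\langle x,y\rangle=x^\top\Gamma(z)y$, with norm $\|\cdot\|$. Let $V_S$ be the space of vectors supported on $S$, let $P_S$ be the orthogonal projection onto it, and put $D_S(x)=\|x-P_Sx\|$.

For $j\in S$, let $g_S\in V_S$ be the column of $(\Gamma_{SS})^{-1}$ belonging to $j$, padded with zeros. Then

$$\langle g_S,x\rangle=x_j\ \ (x\in V_S),\qquad g_S=P_Sg_F,\qquad \sigma_S^2:=\|g_S\|^2=\{(\Gamma_{SS})^{-1}\}_{jj}. \tag{2.2}$$

We suppress the dependence on $j$ and $z$. Note that $\sigma_S$ increases with $S$. The multiple correlation $R_j(z)\in[0,1)$ is given by $1-R_j^2=\sigma_{\{j\}}^2/\sigma_F^2$. Finally, put

$$\lambda_n^2=\frac{2\log n}{2s+1},\qquad h_n=(\lambda_n^2/n)^{1/(2s+1)},\qquad \psi_n=h_n^s,\qquad w_{S,j}(z)=\varphi(0)L_j^{1-q}\sigma_S^q\,\psi_n .$$

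Proposition 1 shows that $w_{S,j}$ is the oracle's minimax error.

### 2.2. Identification of the constant coefficients

Fix $\eta\in(0,1/2)$ so small that $2\eta\psi_n\le w_{\{j\},j}(z)$ for all $j$ and $z$. Let $[m_-,m_+]\subset(0,\infty)$ contain all the values $\sigma_S$. Choose a finite set $\mathcal U\subset(0,\infty)$ such that, for each $j$ and each $m\in[m_-,m_+]$, some $u=u_j(m)\in\mathcal U$ satisfies

$$BL_ju^s+\|K\|_2\,m\,u^{-1/2}\le(1+\eta)\varphi(0)L_j^{1-q}m^q . \tag{2.3}$$

This is possible because the left side equals $\varphi(0)L_j^{1-q}m^q$ at $u=(m/L_j)^{2/(2s+1)}$. Let $[-C_Kh_n,C_Kh_n]$ contain the supports of all the $K_{uh_n}$, and put $I_n=[C_Kh_n,1-C_Kh_n]$.

Hold out $\lceil n/\sqrt{\log n}\rceil$ observations, and call the rest the main sample. Cut $[0,1]$ into $\lceil\sqrt{\log n}/h_n\rceil$ bins of equal length $\ell_n$. In each bin fit all $d$ coefficients by least squares, as polynomials of degree $r$. This gives $\bar\beta$ from the main sample and $\bar\beta^\dagger$ from the held-out sample. With $\bar b=\int_0^1\bar\beta$, define

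$$y_u(z)=\frac{K_{uh_n}*\bar\beta(z)-\bar b}{\nu_u},\qquad \nu_u=\|K\|_2u^{-1/2}\psi_n,\qquad u\in\mathcal U,\ z\in I_n .$$

Define $y_u^\dagger$ in the same way from $\bar\beta^\dagger$. The varying coefficients are selected as follows.

1. Start with $A=\{j:\sup_{z\notin I_n}|\bar\beta_j(z)-\bar b_j|>\eta\psi_n\}$.
2. If $D_A(y_u(z))\le1+\eta$ for all $u\in\mathcal U$ and $z\in I_n$, stop and put $\hat S=A$.
3. Otherwise pick a violating pair $(u,z)$, using only $A$ and the main sample. Add to $A$ the index $j\notin A$ with the largest $|y^\dagger_{uj}(z)|$, and return to step 2.

### 2.3. Estimation

For $j\notin\hat S$, put $\hat\beta_j\equiv\bar b_j$. For $j\in\hat S$ and $z\notin I_n$, put $\hat\beta_j(z)=\bar\beta_j(z)$.

Now let $j\in A=\hat S$ and $z\in I_n$. Any superset of $A$ may still be the true structure. For each pair $S,T\supseteq A$, let $v$ attain

$$m_{ST}=\min_{v:\,P_Av=g_A}\ \max\big\{\|v\|,\ \|P_S(g_F-v)\|,\ \|P_T(g_F-v)\|\big\}. \tag{2.4}$$

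Clearly $\sigma_A\le m_{ST}\le\sigma_F$. With $u=u_j(m_{ST})$, set $\hat\beta_j^{ST}(z)=\bar b_j+\nu_u\langle v,y_u(z)\rangle$. The final estimator is

$$\hat\beta_j(z)=\min_{S\supseteq A}\max_{T\supseteq A}\Big\{\hat\beta_j^{ST}(z)+\frac{\delta_S-\delta_T}{2}\Big\},\qquad \delta_S=(1+4\eta)\,\kappa_s(R_j(z))\,w_{S,j}(z). \tag{2.5}$$

The idea of combining estimators built for pairs of classes comes from Cai and Low (2005) and Juditsky and Nemirovski (2020). The new ingredient is (2.4). It has a maximum of a noise term and a misspecification term where the triangle inequality would give their sum. Lemma A.4 shows that the stopping rule permits this.

## 3. Theoretical Properties

For an estimator $\tilde\beta_j$, a set $S\ni j$ and $c>0$, write

$$p_n(S,c)=\sup_{\beta\in\mathcal B_S}P_\beta\Big\{\sup_{z\in[0,1]}\frac{|\tilde\beta_j(z)-\beta_j(z)|}{w_{S,j}(z)}>c\Big\}.$$

**Proposition 1** (Oracle error). *Assume* (C1) *and* (C2), *and fix $S\ni j$. For each $c>1$, some estimator that uses $S$ has $p_n(S,c)\to0$. If* (C3) *holds for $j$ and $c<1$, every estimator has $\liminf p_n(S,c)\ge1/2$, even if it is given $S$ and the values of the constant coefficients.*

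**Theorem 1** (Lower bound). *Assume* (C1), (C2), *and* (C3) *for $j$. Suppose that $R=R_j(z_0)$ satisfies $R^2>2/3$ at some $z_0$. If $c_0,c_1>0$ and*

$$c_0(1-R^2)^{q/2}+c_1<2^{1-q}R^{-q}, \tag{3.1}$$

*then every estimator satisfies $\liminf_n\{p_n(\{j\},c_0)+p_n(F,c_1)\}\ge1$.*

**Theorem 2** (Attainment and selection consistency). *Assume* (C1) *and* (C2). *For the procedure of Section 2, the following hold with probability tending to one, uniformly over $\beta\in\mathcal B_F$.*

(i) *$\hat S\subseteq S(\beta)$.*

(ii) *For all $z\in[0,1]$, all $j$, and all $S\supseteq S(\beta)\cup\{j\}$,*

$$|\hat\beta_j(z)-\beta_j(z)|\le(1+4\eta)\,\kappa_s(R_j(z))\,w_{S,j}(z).$$

*Consequently $P_\beta\{\hat S=S(\beta)\}\to1$ for every fixed $\beta\in\mathcal B_F$.*

Define the price $\mathcal K_j$ as the infimum of those $c$ for which a single estimator has $p_n(S,c)\to0$ for every $S\ni j$.

**Corollary 1** (Exact price). *Under* (C1), (C2), *and* (C3) *for $j$,*

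$$\mathcal K_j=\kappa_s\big(\max_zR_j(z)\big).$$

*There is $R_s\in(0.96,1)$ such that $\kappa_s=1$ on $[0,R_s]$, while $\kappa_s$ increases strictly on $[R_s,1)$ with limit $2^{1/(2s+1)}$.*

Theorem 1 does not require the estimator to select a model, so consistent identification adds nothing to the price. It also shows that when $\max_zR_j(z)>R_s$, no change of penalty, weights, bandwidth or tuning rule can make the method of Hu and Xia (2012) uniformly oracle efficient under these conditions.

The example behind Theorem 1 is as follows. Under one prior only $\beta_j$ varies, through many small bumps. Under the other, a vanishing fraction of the bumps also move the remaining coefficients. These special bumps are too few to reveal the structure. They are still numerous enough for noise to make one of them resemble an ordinary bump of the opposite sign.

## 4. Numerical Values

Table 1 evaluates (1.2) in terms of the variance inflation factor $\mathrm{VIF}=1/(1-R^2)$. The entries are asymptotic values, not simulation results.

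Table 1. The critical correlation, and the price $\kappa_s$ at four values of VIF.

| $s$ | $R_s$ | critical VIF | VIF $=10^2$ | VIF $=10^3$ | VIF $=10^4$ | VIF $\to\infty$ |
|---|---|---|---|---|---|---|
| 1/2 | 0.983 | 30 | 1.077 | 1.201 | 1.286 | 1.414 |
| 1 | 0.990 | 52 | 1.040 | 1.146 | 1.204 | 1.260 |
| 2 | 0.995 | 109 | 1 | 1.081 | 1.121 | 1.149 |

The limiting price amounts to a factor $2^{1/s}$ in sample size. By comparison, treating every coefficient as varying costs up to $\mathrm{VIF}^{q/2}$, which is unbounded.

Since $R$ is uncentred, it can be large in simple designs. Let $X_1\equiv1$, and let $X_2\sim N(\mu,1)$ be independent of a uniform $Z$. Take $s=2$ and $L_1=L_2$. Then (C3) holds for $j=1$, because $|\mu|/(1+\mu^2)\le1/2$, and $\mathrm{VIF}=1+\mu^2$. The price for the intercept therefore exceeds one once $|\mu|$ exceeds about $10.4$.

## 5. Some Extensions

One may prefer to lose less under one structure and more under another. With two covariates, (3.1) is the only obstruction beyond the oracle bounds.

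**Corollary 2** (Trade-off). *Let $d=2$, and assume* (C1), (C2), *and* (C3) *for $j$. Suppose that $R_j(z)\equiv R$ with $R^2>2/3$. Consider the pairs $(c_0,c_1)$ for which some estimator has $p_n(\{j\},c_0)+p_n(F,c_1)\to0$. The closure of this set is*

$$\{(c_0,c_1):\ c_0\ge1,\ c_1\ge1,\ c_0(1-R^2)^{q/2}+c_1\ge2^{1-q}R^{-q}\}.$$

The procedure uses $\Gamma$, but this is only for convenience. On each bin $I$ one can substitute $\hat\Gamma=(n\ell_n)^{-1}\sum_{Z_i\in I}X_iX_i^\top$, computed from the main sample. The proof of Lemma A.3 shows that $\hat\Gamma$ is uniformly consistent, so all norms and distances change by a factor $1+o_p(1)$. The selection argument is unaffected, and (A.3) holds in the estimated norm with an extra $o_p(1)$. The rest of the proof is deterministic and applies to $\hat\Gamma$. Since the bound in Theorem 2 is continuous in $\Gamma$, the theorem remains true with $1+5\eta$ in place of $1+4\eta$.

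## 6. Conclusion

Under (C1)–(C3), uniform sup-norm oracle efficiency for a coefficient is possible exactly when its multiple correlation never exceeds $R_s$. Otherwise the loss is given by (1.2). We have not determined the price when (C3) fails, in which case an estimator may be able to exploit the small radii of the other coefficients. Unknown smoothness, growing $d$, and the generalized models of Hu and Xia (2012) are also left open.

## Appendix: Assumptions and Proofs

(C1) The dimension $d\ge2$ is fixed, $s$ and $L_1,\dots,L_d$ are known positive numbers, and $e\sim N(0,1)$ is independent of $(X,Z)$.

(C2) The density $f$ is bounded, and $\Gamma$ is continuous and positive definite on $[0,1]$. For every $k$ and every $p>0$, $\sup_zE(|X_k|^p|Z=z)<\infty$.

(C3) For the given $j$, we have $2L_j|(g_S)_k|\le L_k(g_S)_j$ for all $z$, all $S\ni j$ and all $k\ne j$.

**Remark 1.** The ratio $-(g_S)_k/(g_S)_j$ is the coefficient of $X_k$ in the least squares regression of $X_j$ on the other covariates in $S$, given $Z=z$. Thus (C3) holds for any design satisfying (C2) once the $L_k$, $k\neq j$, are large enough. It is used only for lower bounds. A known error variance other than one is handled by rescaling.

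All probability limits below are uniform over $\beta\in\mathcal B_F$. Put

$$H(\tau)=2^{1-q}(1-\tau^2)^{-q/2}(1+\tau^q)^{-1}.$$

**Lemma A.1.** *There is $\tau_s\in(0,0.27)$ such that $H$ decreases strictly from $2^{1-q}$ to $1$ on $[0,\tau_s]$, and $H\le1$ on $[\tau_s,2^{-1/2}]$.*

**Proof.** The derivative of $H$ has the sign of $\tau^{2-q}+2\tau^2-1$, so $H$ first decreases and then increases. Since $1+\tau^q\ge2\tau^{q/2}$, we have $H(\tau)\le\{4\tau(1-\tau^2)\}^{-q/2}$. This is less than one at $\tau=0.27$ and at $\tau=2^{-1/2}$. Finally, $H(0)=2^{1-q}>1$. ∎

We set $R_s=(1-\tau_s^2)^{1/2}$. The next lemma explains why only one correlation matters.

**Lemma A.2.** *Whenever $j\in A\subseteq S\cap T$, we have $2m_{ST}^q\le\kappa_s(R_j)(\sigma_S^q+\sigma_T^q)$.*

**Proof.** By homogeneity take $\sigma_A=1$. Put $\tau=\min\{(1-R_j^2)^{1/2},\tau_s\}$ and $\rho=(1-\tau^2)^{1/2}$. Then $\kappa_s(R_j)=H(\tau)$. Since $\sigma_{\{j\}}\le\sigma_A$, we also have $\sigma_F\le1/\tau$.

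Let $a=\|g_S-g_A\|$ and $b=\|g_T-g_A\|$, and assume by symmetry that $a\ge b$. Then $\sigma_S^2=1+a^2$, $\sigma_T^2=1+b^2$ and $a\le\rho/\tau$.

If $a\le1$, the choice $v=g_A$ gives $m_{ST}=1$, and the claim follows. So let $a>1$. For $0\le t\le a$, the vector $v_t=g_A+t(g_S-g_A)/a$ is admissible in (2.4), and

$$\|v_t\|^2=1+t^2,\qquad\|P_S(g_F-v_t)\|=a-t,\qquad\|P_T(g_F-v_t)\|\le b+t .$$

*Case 1: $ab\le1$.* With $t=(a^2-1)/(2a)$, all three norms are at most $(a^2+1)/(2a)$. Hence

$$m_{ST}\le\sigma_S^2/(2a), \tag{A.1}$$

which gives $2m_{ST}^q\le H(1/\sigma_S)(\sigma_S^q+1)$. Since $\tau\le1/\sigma_S\le2^{-1/2}$, Lemma A.1 gives $H(1/\sigma_S)\le H(\tau)$. The claim follows because $\sigma_T\ge1$.

*Case 2: $ab>1$.* Take $t=(a-b)/2$, and put $c=(a+b)/2$ and $\Delta=c-\|v_t\|$. Since $c^2-\|v_t\|^2=ab-1$, we have $\Delta\ge(ab-1)/(a+b)$.

The vector $v=(v_t+\tau\Delta g_F)/(1+\tau\Delta)$ is admissible. Because $\tau\|g_F\|\le1$ and $g_F-v=(g_F-v_t)/(1+\tau\Delta)$, it gives $m_{ST}\le c/(1+\tau\Delta)$. We claim that

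$$(\sigma_S+\sigma_T)(1+\tau\Delta)\ \ge\ \sigma_S+\sigma_T+\tau(ab-1)\ \ge\ (\rho+\tau)(a+b).$$

The first inequality uses $\sigma_S+\sigma_T\ge a+b$. For the second, the Cauchy–Schwarz inequality gives $\sigma_S\ge\rho a+\tau$ and $\sigma_T\ge\max(\tau b+\rho,\ \rho b+\tau)$. The difference between the two sides is therefore at least

$$\max\{(\rho-\tau a)(1-b),\ \tau(a-1)(b-1)\}\ge0 .$$

It follows that $2m_{ST}\le(\sigma_S+\sigma_T)/\{\rho(1+\tau)\}$. With $x=\sigma_T/\sigma_S\in[\tau,1]$,

$$\frac{2m_{ST}^q}{\sigma_S^q+\sigma_T^q}\le\frac{2^{1-q}}{\rho^q(1+\tau)^q}\cdot\frac{(1+x)^q}{1+x^q}\le H(\tau),$$

because $(1+x)^q/(1+x^q)$ decreases on $(0,1]$. ∎

Let $\mu_u(z)=\{K_{uh_n}*\beta(z)-\int_0^1\beta\}/\nu_u$. This vector lies in $V_{S(\beta)}$.

**Lemma A.3.** *Under* (C1) *and* (C2), *the following hold conditionally on the design, on a set of designs with probability tending to one.*

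(a) *$\bar b-\int_0^1\beta=o_p(\psi_n)$, and $\bar\beta-\beta=o_p(\psi_n)$ uniformly off $I_n$.*

(b) *Uniformly on $I_n$, $y_u=\mu_u+\xi_u+o_p(1)$. Here $\xi_u(z)$ is centred Gaussian with covariance $\lambda_n^{-2}\{\Gamma(z)^{-1}+o(1)\}$, and depends only on the errors with $|Z_i-z|\le C_Kh_n+\ell_n$.*

(c) *With $s_1=\min(s,1)$, the largest oscillation of $\xi_u$ over distances at most $h_n(\log n)^{-1/s_1}$ is $o_p(1)$.*

(d) *$y_u^\dagger(z)=\mu_u(z)+o_p(1)$ at any $(u,z)$ chosen independently of the held-out sample.*

**Proof.** On a bin $I$, let $p(z)$ be the vector of $L_2(I)$-orthonormal polynomials of degree at most $r$. The Gram matrix $n^{-1}\sum_{Z_i\in I}p(Z_i)p(Z_i)^\top\otimes X_iX_i^\top$ has mean $\mathrm{Id}\otimes\Gamma(z)+o(1)$, for any $z\in I$. By Rosenthal's inequality its entries have central moments of order $2k$ that are $O\{(n\ell_n)^{-k}\}$. Since $n\ell_n$ grows like a power of $n$, a union bound with large $k$ gives convergence uniformly over the bins.

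On each bin, $\beta$ is within $O(\ell_n^s)$ of its Taylor polynomial. Least squares reproduces that polynomial and is a contraction in the empirical norm. Hence $\bar\beta=\beta+\zeta+O(\ell_n^s)$, where $\ell_n^s=o(\psi_n)$ and $\zeta$ is piecewise polynomial. The coefficient vectors of $\zeta$ are centred Gaussian and independent across bins, with covariance $n^{-1}\{\mathrm{Id}\otimes\Gamma^{-1}+o(1)\}$.

Thus $\int\zeta=O_p(n^{-1/2})$. Over any $M\ge2$ given bins, the supremum of $\|\zeta\|$ is $O_p[\{\log M/(n\ell_n)\}^{1/2}]$. This is $O_p\{\psi_n(\log n)^{1/4}\}$ over $[0,1]$. It is $o_p(\psi_n)$ over the $O(\sqrt{\log n})$ bins that meet the complement of $I_n$, which proves (a).

Put $\xi_u=K_{uh_n}*\zeta/\nu_u$. Since $K$ is continuous with compact support and $\ell_n=o(h_n)$, the projection of $K_{uh_n}(z-\cdot)$ on the piecewise polynomials has squared $L_2$ norm $\{1+o(1)\}\|K\|_2^2/(uh_n)$. Together with $nh_n\psi_n^2=\lambda_n^2$, this gives (b).

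Part (c) follows from the bound on $\sup\|\zeta\|$, because $K$ is Hölder of order $s_1$. For the held-out sample the same expansion holds with a noise covariance of order $(\log n)^{-1/2}$, which gives (d). ∎

The next lemma says that signal and noise cannot both be large at the same place once the selection has stopped.

**Lemma A.4.** *Under* (C1) *and* (C2), *with probability tending to one, $\sup_{I_n}\|\xi_u\|\le1+\eta/2$ for all $u\in\mathcal U$. Moreover, for all $u\in\mathcal U$ and $A\subseteq F$,*

$$\sup_{I_n}D_A(y_u)\le1+\eta\quad\Longrightarrow\quad\sup_{I_n}\{D_A(\mu_u)+\|\xi_u\|\}\le1+2\eta . \tag{A.2}$$

**Proof.** For $A=F$, (A.2) follows from the first assertion. There are finitely many pairs $(u,A)$, so fix $u$ and $A\ne F$. Condition on the design, and put $\varepsilon=\eta/5$.

Cut $I_n$ into cells with lengths between $3C_Kh_n$ and $6C_Kh_n$. For $a\in\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,4]$, let $\mathcal C_a$ be the set of cells containing a point at which $D_A(\mu_u)\ge a$. This set is not random. If it is nonempty, put $t_a=(2\log|\mathcal C_a|)^{1/2}/\lambda_n$, so that $t_a\le1+o(1)$.

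By Lemma A.3(c), each cell can be replaced by a grid of $\exp\{o(\lambda_n^2)\}$ points. The probability that $\|\xi_u\|>t_a+\varepsilon/2$ at some grid point of $\mathcal C_a$ is at most

$$\exp\big[\tfrac12\lambda_n^2\{t_a^2-(t_a+\varepsilon/2)^2+o(1)\}\big]\to0 .$$

So, with probability tending to one, $\|\xi_u\|\le t_a+\varepsilon$ on every cell of $\mathcal C_a$. The case $a=0$ gives the first assertion.

Next choose at least half of the cells in $\mathcal C_a$, no two of them adjacent. In each, choose a point and a unit vector $x\perp V_A$ with $\langle x,\mu_u\rangle\ge a$ at that point. The corresponding variables $\langle x,\xi_u\rangle$ are independent centred normals with variance $\{1+o(1)\}\lambda_n^{-2}$.

Their maximum exceeds $t_a-\varepsilon$ with probability tending to one. Indeed, a single variable suffices if $t_a\le\varepsilon/2$. Otherwise the expected number of them above $t_a-\varepsilon/2$ tends to infinity. Since $D_A(y_u)\ge\langle x,y_u\rangle$, we obtain $\sup D_A(y_u)\ge a+t_a-2\varepsilon$.

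Now suppose that the premise of (A.2) holds. Then $a+t_a\le1+\eta+2\varepsilon$ whenever $\mathcal C_a$ is nonempty. Also $D_A(\mu_u)<4$ everywhere, by the first assertion. At a given $z$, take the level $a$ with $a\le D_A(\mu_u)<a+\varepsilon$. Then

$$D_A(\mu_u)+\|\xi_u\|\le a+t_a+2\varepsilon\le1+2\eta .\qquad∎$$

For the lower bounds, fix $j$ and $z_0$, and regard $\mathbb R^d$ with the inner product at $z_0$ as a Euclidean space. For $\gamma\in(0,1)$ and an integer $N\ge2$, let

$$\phi_\theta(y)=(\pi^{-1}\log N)^{d/2}N^{-\|y-\gamma\theta\|^2}.$$

This is a normal density with mean $\gamma\theta$ and variance $1/(2\log N)$ in every direction.

**Lemma A.5.** *Assume* (C1) *and* (C2). *Let $S_0,S_1\ni j$ and $m>0$. For $i=0,1$, let $\Theta_i\subset V_{S_i}$ be a finite set whose points satisfy $|\theta_k|\le mL_k/L_j$ for all $k$. Let $\theta^i\in\Theta_i$, with $\theta^0_j=-m$ and $\theta_j^1=m$.*

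*Suppose that, for every $\gamma$ close enough to one, there are laws $\Pi_i$ on $\Theta_i$, depending on $N$, with the following properties. The mixtures $\bar\phi_i=\sum_\theta\Pi_i(\theta)\phi_\theta$ satisfy $\bar\phi_1\ge\bar\phi_0/2$ for large $N$, and*

$$\text{(a)}\ \ N\int(\bar\phi_1^{1/2}-\bar\phi_0^{1/2})^2\to0,\qquad\text{(b)}\ \ N\int\min_{i=0,1}\{\Pi_i(\theta^i)\phi_{\theta^i}\}\to\infty .$$

*If $c_0\sigma_{S_0}^q+c_1\sigma_{S_1}^q<2m^q$ at $z_0$, then every estimator has $\liminf\{p_n(S_0,c_0)+p_n(S_1,c_1)\}\ge1$.*

**Proof.** *Step 1: reduction to a sequence model.* Let $h=(\gamma^2m/L_j)^{2/(2s+1)}h_n$. In a short fixed interval $J\subset(0,1)$ close to $z_0$, place $N\asymp1/h$ points $z_l$, and put

$$\beta(z)=\frac{L_jh^s}{m}\sum_{l=1}^N\vartheta_l\,\varphi\Big(\frac{z-z_l}{h}\Big).$$

Keep the supports at least $Ch$ apart, where $C^{s-r}\ge2\|\varphi^{(r)}\|_\infty$. Then $\beta\in\mathcal B_{S_i}$ whenever all the labels $\vartheta_l$ lie in $\Theta_i$.

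Given the design, the least squares estimates of the labels are sufficient and independent, with laws $N(\vartheta_l,M_l^{-1})$. As in Lemma A.3, uniformly in $l$,

$$M_l=\frac{L_j^2h^{2s}}{m^2}\sum_{i=1}^n\varphi^2\Big(\frac{Z_i-z_l}h\Big)X_iX_i^\top=\gamma^4\lambda_n^2\{\Gamma(z_l)+o_p(1)\}.$$

We have $2\log N\sim\lambda_n^2$. So if $J$ is close enough to $z_0$, then with probability tending to one $M_l\preceq2\gamma^2(\log N)\Gamma(z_0)$ for all $l$. On this event the responses can be generated from independent $W_l\sim\phi_{\vartheta_l}$ without knowing the labels: add suitable Gaussian noise to $W_l/\gamma$, and use sufficiency.

*Step 2: coupling.* Under prior $i$, let the labels be independent with law $\Pi_i$. By (a), the two laws of $(W_1,\dots,W_N)$ are at total variation distance $o(1)$. Couple the two vectors so that they agree with probability tending to one.

Given both vectors, draw the two labels at each site from their respective posteriors, independently across sites. Do this so that the pair $(\theta^0,\theta^1)$ has the largest possible probability. When both observations at a site equal $y$, that probability is

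$$\chi(y)=\min_i\{\Pi_i(\theta^i)\phi_{\theta^i}(y)/\bar\phi_i(y)\}.$$

By (b) and $\bar\phi_1\ge\bar\phi_0/2$, we have $N\int\chi\bar\phi_1\to\infty$. The probability that no site receives the pair $(\theta^0,\theta^1)$ is therefore at most $o(1)+(1-\int\chi\bar\phi_1)^N\to0$.

*Step 3: conclusion.* Use the same design and the same auxiliary randomization under both priors. With probability tending to one the two data sets coincide, while the two functions $\beta_j$ differ at some $z_l$ by

$$2L_jh^s\varphi(0)=2\gamma^{2q}\varphi(0)L_j^{1-q}m^q\psi_n .$$

Take $\gamma$ close to one, and then $J$ close to $z_0$. This difference then exceeds $c_0w_{S_0,j}(z_l)+c_1w_{S_1,j}(z_l)$, so the estimator violates at least one of the two error bounds. The prior probability of each violation is at most the corresponding $p_n$. ∎

**Proof of Proposition 1.** On $I_n$ use $\bar b_j+\nu_u\langle g_S,y_u\rangle$ with $u=u_j(\sigma_S)$, and use $\bar\beta_j$ elsewhere. By (2.1)–(2.3), Lemma A.3 and the first assertion of Lemma A.4, the error is at most $(1+4\eta)w_{S,j}$ everywhere with probability tending to one. Here $\eta$ can be arbitrarily small.

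For the lower bound, apply Lemma A.5 at any $z_0$ with $S_0=S_1=S$, $c_0=c_1=c$ and $m=\sigma_S$. Take $\theta^1=-\theta^0=g_S/\sigma_S$, and let both priors be uniform on these two points. The coordinate bounds follow from (C3), and (a) is trivial. On a small fixed ball about the origin, $\|y-\gamma\theta^i\|\le\gamma'$ for some $\gamma'<1$, which gives (b). All the constant coefficients are zero in this construction, so revealing them does not help. ∎

**Proof of Theorem 1.** Put $\tau=(1-R^2)^{1/2}$, $t=\tau^2/R^2\in(0,1/2)$ and $m=\sigma_F/(2R)$. The vectors

$$x_1=g_{\{j\}}/\sigma_{\{j\}},\qquad x_2=(g_F-g_{\{j\}})/(R\sigma_F)$$

are orthonormal. By (2.2), their $j$th coordinates are $\tau\sigma_F$ and $R\sigma_F$. Define

$$\theta^0=-\frac{x_1}{2R\tau},\qquad\theta^*=\theta^0+2\sqrt t\,x_1,\qquad\theta^1=\theta^*+(1-t)x_2 .$$

Their $j$th coordinates are $-m$, $(4\tau^2-1)m$ and $m$, all in $[-m,m]$. The first two vectors lie in $V_{\{j\}}$. For $k\ne j$, (C3) gives $|\theta_k^1|\le2m|(g_F)_k|/(g_F)_j\le mL_k/L_j$. Note also that $\|\theta^1-\theta^0\|=1+t$.

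We apply Lemma A.5 with $S_0=\{j\}$ and $S_1=F$. Let $\Pi_0$ be uniform on $\{\theta^0,\theta^*\}$. Let $\Pi_1$ put mass $\omega=N^{t^2-1}$ on $\theta^1$ and otherwise follow $\Pi_0$. Then $\bar\phi_1=(1-\omega)\bar\phi_0+\omega\phi_{\theta^1}$, which is at least $\bar\phi_0/2$ for large $N$.

To check (a) we use the truncated second moment method from sparse mixture detection (Ingster (1997); Donoho and Jin (2004)). Take $\gamma$ so close to one that $a=\gamma(1-t)\ge1/2$, and note that $1-a>t$. Let $E=\{y:\langle y,x_2\rangle\le1\}$. Gaussian tail bounds give

$$\int_{E^c}\bar\phi_0\le N^{-1},\qquad\int_{E^c}\phi_{\theta^1}\le N^{-(1-a)^2},\qquad\int_E\frac{\phi_{\theta^1}^2}{\phi_{\theta^*}}\le N^{2a^2-(2a-1)^2}=N^{1-2(1-a)^2}.$$

On $E$, the integrand in (a) is at most

$$(\bar\phi_1-\bar\phi_0)^2/\bar\phi_0\le\omega^2(2\phi_{\theta^1}^2/\phi_{\theta^*}+\bar\phi_0).$$

On $E^c$, it is at most $|\bar\phi_1-\bar\phi_0|\le\omega(\phi_{\theta^1}+\bar\phi_0)$. Hence

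$$N\int(\bar\phi_1^{1/2}-\bar\phi_0^{1/2})^2\le2N^{2t^2-2(1-a)^2}+N^{2t^2-1}+N^{t^2-(1-a)^2}+N^{t^2-1}\to0 .$$

To check (b), take the point of the segment from $\gamma\theta^0$ to $\gamma\theta^1$ whose distances from these endpoints are $\gamma$ and $\gamma t$. On a small fixed ball about it, the two distances are at most $\gamma'$ and $\gamma't$ for some $\gamma'<1$. On that ball, for large $N$,

$$N\phi_{\theta^0}\ge N^{1-\gamma'^2},\qquad N\omega\phi_{\theta^1}\ge N^{t^2(1-\gamma'^2)},$$

which gives (b). Finally, (3.1) is the inequality $c_0\sigma_{\{j\}}^q+c_1\sigma_F^q<2m^q$. ∎

**Proof of Theorem 2.** Write $S_*=S(\beta)$. We work on the events of Lemmas A.3 and A.4.

*Selection.* By Lemma A.3(a), the initial set is contained in $S_*$. At a pair $(u,z)$ chosen in step 3 we have $D_A(\mu_u(z))\ge\eta/3$, because $\|\xi_u\|\le1+\eta/2$. So some coordinate of $\mu_u(z)$ outside $A$ is bounded away from zero, while all its coordinates outside $S_*$ vanish. Apply Lemma A.3(d) to the pair associated with each of the finitely many sets $A$. It shows that the added index always belongs to $S_*$, which proves (i).

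Put $A=\hat S$. The stopping rule and (A.2) give

$$D_A(\mu_u(z))+\|\xi_u(z)\|\le1+2\eta\qquad(u\in\mathcal U,\ z\in I_n). \tag{A.3}$$

For $j\notin S_*$, the error of $\hat\beta_j=\bar b_j$ is $o_p(\psi_n)$. Since $w_{S,j}$ increases with $S$, it remains to prove (ii) for $j\in S_*$ and $S=S_*$. Off $I_n$ the error is at most $\eta\psi_n+o_p(\psi_n)$, by Lemma A.3(a) and step 1, and this suffices by the choice of $\eta$. So let $z\in I_n$.

*Case 1: $j\in S_*\setminus A$.* The $j$th coordinate of $P_A\mu_u$ is zero. By (2.2) and (A.3),

$$|\mu_{uj}|=|\langle g_{S_*},\mu_u-P_A\mu_u\rangle|\le(1+2\eta)\sigma_{S_*}.$$

Take $u=u_j(\sigma_{S_*})$. Then (2.1) and (2.3) give

$$|\bar b_j-\beta_j(z)|\le BL_ju^s\psi_n+(1+2\eta)\sigma_{S_*}\nu_u+o_p(\psi_n)\le(1+4\eta)w_{S_*,j}(z).$$

*Case 2: $j\in A$.* Suppose that $S_*\in\{S,T\}$, and let $v$ be the vector in (2.4). Since $v-g_F\perp V_A$ and $\mu_u-P_A\mu_u\in V_{S_*}$,

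$$\langle v,y_u\rangle-\mu_{uj}=\langle P_{S_*}(v-g_F),\,\mu_u-P_A\mu_u\rangle+\langle v,\xi_u\rangle+o_p(1).$$

By (2.4) and (A.3), the right side is at most $(1+2\eta)m_{ST}+o_p(1)$ in absolute value. Now (2.1), (2.3) and Lemma A.2 yield

$$|\hat\beta_j^{ST}(z)-\beta_j(z)|\le(1+4\eta)\varphi(0)L_j^{1-q}m_{ST}^q\psi_n\le(\delta_S+\delta_T)/2 . \tag{A.4}$$

Choosing $S=S_*$ in the minimum in (2.5) gives $\hat\beta_j(z)\le\beta_j(z)+\delta_{S_*}$. Choosing $T=S_*$ in each maximum gives $\hat\beta_j(z)\ge\beta_j(z)-\delta_{S_*}$. This proves (ii).

Finally, (ii) shows that any coefficient outside $\hat S$ is within $O(\psi_n)$ of a constant. For a fixed non-constant coefficient this is impossible when $n$ is large. Together with (i), this gives selection consistency. ∎

**Proof of Corollary 1.** The shape of $\kappa_s$ is given by Lemma A.1. Since $\eta$ can be arbitrarily small, Theorem 2 gives $\mathcal K_j\le\kappa_s(\max_z R_j(z))$. Proposition 1 gives $\mathcal K_j\ge1$. If $\max_z R_j(z)>R_s$, then $R_j^2>2/3$ at a maximizer, and Theorem 1 with $c_0=c_1$ gives the matching lower bound. ∎

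**Proof of Corollary 2.** The three inequalities are necessary by Proposition 1 and Theorem 1. Suppose that they hold. In (2.5), use $\delta_{\{j\}}=(1+4\eta)c_0w_{\{j\},j}$ and $\delta_F=(1+4\eta)c_1w_{F,j}$. In the proof of Theorem 2, only the last inequality of (A.4) needs to be checked again.

If $S=T$, the choice $v=g_S$ gives $m_{SS}\le\sigma_S$, which suffices because $c_0,c_1\ge1$. If $S\ne T$, then $A=\{j\}$, and (A.1) with $b=0$ gives $m_{ST}\le\sigma_F/(2R)$. This suffices by the third inequality. Letting $\eta\to0$ completes the proof. ∎
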